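# How Many Bits Can an Interpretable Perceptron Have?

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order logic over partial instances has been proposed as a language for interpreting and auditing classifiers. Its existential queries are tractable on perceptrons, while some other queries are hard when the weights are unrestricted. We ask how coarsely the weights must be quantized for *every* fixed query to become tractable. For perceptrons with $n$ features, the threshold is of order $\log\log\log n$ bits per weight. With $o(\log\log\log n)$ bits, every fixed query can be evaluated in near-linear time. With $\log\log\log n+\omega(1)$ bits, one fixed query requires superpolynomial time under the Exponential Time Hypothesis (ETH). Evaluation is fixed-parameter tractable in the number of bits, with a triply exponential dependence that ETH makes unavoidable. Finally, we characterize tractability above the threshold exactly, in terms of the linear-time hierarchy.

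## 1 Introduction

Barceló, Pérez and Subercaseaux [5] proposed to query a classifier in first-order logic, using one predicate for subsumption between partial instances and one for positive classification. The language, later named FOIL [1], expresses sufficient reasons and biased decisions, among other notions.

Consider a bank that judges loan applications with a scorecard. Each answer earns between $-W$ and $W$ points, and the loan is granted when the total reaches a cutoff. A regulator who wants every fixed audit query to be efficiently answerable could require $W$ to be small. How small must it be?

Earlier work does not settle this. On perceptrons, the existential and universal fragments are tractable [5], and so are certain extensions of them [1]. The full language is tractable on complete OBDDs of bounded width [1], but that class excludes even the majority function. On decision trees, it is hard for every level of the polynomial hierarchy [2, 3]. Particular queries are hard for perceptrons with unrestricted weights [4, 6], although small weights can remove the difficulty: counting completions, for example, takes pseudo-polynomial time [4].

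One might therefore hope that weights of polynomial magnitude suffice. A more cautious guess is that only constant weights do, since grouping features of equal weight gives an $n^{O(W)}$ algorithm. Under ETH, both guesses are wrong. Writing $W=2^b$, we obtain the following picture.

| Bits per weight $b$ | Complexity of fixed queries |
|---|---|
| $o(\log\log\log n)$ | All take near-linear time |
| $\varepsilon\log\log\log n$ | All are in PTIME iff $\mathrm{LinH}\subseteq\mathrm{DTIME}(2^{O(L/\log^\varepsilon L)})$ |
| $\log\log\log n+\omega(1)$ | One is outside PTIME, under ETH |
| $\varepsilon\log n$ | Hard for each level of the polynomial hierarchy |

Here $\varepsilon>0$ is any rational constant, LinH is the linear-time hierarchy, and $L$ denotes input length. Thus ETH locates the threshold up to a constant factor. We do not know how to refute the inclusion in the second row from ETH when $\varepsilon\le1$.

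Our main observation is that a fixed query can use a perceptron as a memory with $W$ addressable integer cells (Section 3). Only $(\log\log n)^\varepsilon$ cells are needed to define multiplication on their contents. The complexity results follow from this and a corresponding upper bound (Section 4). They also have consequences for richer languages and for knowledge compilation (Section 5).

Our tools come from Presburger arithmetic. Replacing sets by the sizes of their Venn regions is classical (see [13]), and Presburger arithmetic is applied in [3] to formulas that do not mention the model. Our upper bound is in the spirit of Reddy and Loveland [16], and its projection lemma adapts an argument of Haase et al. [10]. Defining multiplication through digit expansions and Chinese remaindering goes back to Fischer and Rabin [8] and, for bounded alternation, to Fürer [9]. Their formulas grow with the numbers being multiplied. Here the formula is fixed, and the model supplies the additional variables.

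## 2 Perceptrons and Logical Structures

**Models and instances.** A *perceptron* of dimension $n$ is a pair $\mathcal M=(\boldsymbol w,t)\in\mathbb Z^n\times\mathbb Z$. It classifies $\boldsymbol x\in\{0,1\}^n$ as positive when $\boldsymbol w\cdot\boldsymbol x\ge t$. It is *$W$-bounded* if $|w_i|\le W$ for all $i$. The threshold is unrestricted. For a set $X$ of features, let $w(X)=\sum_{i\in X}w_i$.

**Logical structures.** Following [5], the structure of $\mathcal M$ has as its universe the *partial instances* $\{0,1,\bot\}^n$. The relation $\boldsymbol x\subseteq\boldsymbol y$ holds when $x_i\in\{\bot,y_i\}$ for all $i$. The predicate $\mathrm{Positive}$ holds exactly of the positive instances in $\{0,1\}^n$. A *query* is a first-order formula over these predicates. As in [1], its constants are treated as free variables whose values are part of the input.

**Complexity background.** Logarithms are binary. LinH consists of the languages decided in linear time by alternating multitape Turing machines with a constant number of alternations. By sparsification [12], ETH implies that for some $\delta>0$, satisfiability of 3-CNF formulas with $s$ clauses cannot be decided in time $O(2^{\delta s})$.

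## 3 Selected arithmetic queries

All our lower bounds use one family of models.

**Definition 1** (Memory perceptron). *Let $N=2^m$ and $3\le W\le N$. The perceptron $\mathcal M_{m,W}$ has three disjoint groups of features:*

- *a set $U$ of $N$ features of weight $1$;*
- *a set $C=C_1\cup\dots\cup C_W$, where $C_a$ consists of $N$ features of weight $a$;*
- *a set $F$ of $t$ features of weight $1$, where $t=w(U\cup C)$.*

*Its threshold is $t$.*

The dimension lies between $N$ and $2W^2N$. The formulas below do not depend on $m$ or $W$, although the values of their constants do.

**Sets and weights.** Identify a set of features with the partial instance that is $1$ on the set and $\bot$ elsewhere. Sets are then the elements subsumed by the constant $(1,\dots,1)$, and $\subseteq$ is inclusion on them. Hence singletons and Boolean operations are definable. We also use $U$, $C$ and $F$ as constants. Define

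$$\mathrm{Full}(\boldsymbol y)\equiv\forall\boldsymbol z\,(\boldsymbol y\subseteq\boldsymbol z\to\boldsymbol y=\boldsymbol z),\tag{1}$$

$$\mathrm{Enough}(X)\equiv\forall\boldsymbol y\,\big(X\subseteq\boldsymbol y\wedge\mathrm{Full}(\boldsymbol y)\to\mathrm{Positive}(\boldsymbol y)\big),\tag{2}$$

$$\mathrm{Lighter}(X,Y)\equiv\forall V\subseteq F\,\big(\mathrm{Enough}(X\cup V)\to\mathrm{Enough}(Y\cup V)\big).\tag{3}$$

Since the weights are positive, (2) says $w(X)\ge t$. For $X,Y\subseteq U\cup C$, formula (3) says $w(X)\le w(Y)$. The inequality clearly implies (3), and for the converse take $|V|=t-w(X)$.

**Numbers.** A subset of $U$ represents its size, a number in $\{0,\dots,N\}$. Formula (3) defines equality and order on numbers. We have $x+y=z$ exactly when the set representing $z$ splits into two parts of weights $x$ and $y$. We supply the number $W$ as a constant. From a number $i\le W$ we can define $C_i$ as the set of features in $C$ whose singleton has weight $i$. In particular, $C_0=\emptyset$.

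**Arrays.** A pair $(X,Y)$ of subsets of $C$ represents the array

$$A[i]=w(X\cap C_{i+1})-w(Y\cap C_i),\qquad 0\le i<W.\tag{4}$$

If $S\subseteq U$ represents $s$, then $A[i]=s$ is the definable condition $w(X\cap C_{i+1})=w((Y\cap C_i)\cup S)$. We restrict attention to pairs for which every $i<W$ has such an $s$.

Every array $(s_0,\dots,s_{W-1})\in\{0,\dots,N\}^W$ is represented. Put $s_i$ features of $C_{i+1}$ into $X$ and, for $i\ge1$, put $s_i$ features of $C_i$ into $Y$. Then $A[i]=(i+1)s_i-is_i=s_i$.

Call a first-order formula an *array formula* if it quantifies over such numbers and arrays and uses addition, order, the constant $W$, and atoms $A[i]=s$. We have proved that **every array formula translates into one query that has the same meaning on all $\mathcal M_{m,W}$.**

## 4 Complexity Results

Whereas [5] parameterizes evaluation by the length of the query, we fix a query $\varphi(\boldsymbol x_1,\dots,\boldsymbol x_q)$ and parameterize by a bound $W(n)$ on the weights.

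| Problem: | $\mathrm{Evaluation}(\varphi,W)$ |
|---|---|
| Input: | A $W(n)$-bounded perceptron $\mathcal M$ of dimension $n$, and partial instances $\boldsymbol e_1,\dots,\boldsymbol e_q$ |
| Output: | Whether $\mathcal M\models\varphi(\boldsymbol e_1,\dots,\boldsymbol e_q)$ |

We begin with the upper bound. Complete proofs of all four theorems are in the appendix.

**Theorem 1.** *For every query $\varphi$ there is a constant $c$ such that $\varphi$ can be evaluated on $W$-bounded perceptrons, uniformly in $W\ge2$, in time $2^{2^{W^c}}+\tilde O(I)$, where $I$ is the input length.*

*Proof sketch.* The answer depends only on the threshold and a histogram with $O(W)$ entries. We replace these by numbers that the query cannot distinguish from them and that are at most doubly exponential in $W^{O(1)}$. Exhaustive search then suffices. □

For $W=2^b$ the first term is $2^{2^{2^{cb}}}$, which is $n^{o(1)}$ when $b=o(\log\log\log n)$. The next theorem shows what a fixed query can do with slightly more precision.

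**Theorem 2.** *For every $\mathcal L\in\mathrm{LinH}$ and integer $k\ge1$ there is a query $\varphi$ with the following property. Suppose that*

$$m\ge9,\qquad W\ge3,\qquad Wm\le2^m,\qquad 2m+1<2^{(W-1)^k}.\tag{5}$$

*Given a nonempty binary word $u$ of length at most $Wm$, one can construct $\mathcal M_{m,W}$ and a tuple $\bar{\boldsymbol e}_u$ in time $2^{O(m)}$ such that $u\in\mathcal L$ iff $\mathcal M_{m,W}\models\varphi(\bar{\boldsymbol e}_u)$.*

*Proof sketch.* An array can record $W-1$ steps of Horner's rule. Nesting this $k$ times defines multiplication by numbers below $2^{(W-1)^k}$, and Chinese remaindering extends it to all numbers. Individual bits then become accessible, so each array quantifier ranges over $Wm$ usable bits. □

**Theorem 3.** *Assuming ETH, there is a query $\varphi$ such that:*

1. *$\mathrm{Evaluation}(\varphi,W)\notin\mathrm{PTIME}$ whenever $W(n)/\log\log n\to\infty$;*
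2. *no algorithm evaluates $\varphi$ on $W$-bounded perceptrons in time $2^{2^{o(W)}}I^{O(1)}$.*

*Unconditionally, for each $j\ge1$ there is a query $\varphi_j$ such that $\mathrm{Evaluation}(\varphi_j,n^\varepsilon)$ is $\Sigma_j^p$-hard for every $\varepsilon>0$.*

In particular, the language has no pseudo-polynomial evaluation algorithm unless PTIME = NP. Our last theorem shows that the simulation in Theorem 2 accounts for all of the difficulty above the threshold.

**Theorem 4.** *Let $W:\mathbb N\to\mathbb N$ be nondecreasing and computable in time $n^{O(1)}$, with $(\log\log n)^\varepsilon\le W(n)\le n$ for some $\varepsilon>0$ and all large $n$. The following are equivalent:*

- *(a) $\mathrm{Evaluation}(\varphi,W)\in\mathrm{PTIME}$ for every query $\varphi$.*
- *(b) Every language in LinH has an algorithm that, given $n$ and a word of length at most $W(n)\log n$, decides membership in time $n^{O(1)}$.*

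*For $W(n)=\lceil(\log\log n)^\varepsilon\rceil$ with $\varepsilon$ rational, both are equivalent to $\mathrm{LinH}\subseteq\mathrm{DTIME}(2^{O(L/\log^\varepsilon L)})$.*

Thus, if some language in LinH has no $2^{o(L)}$-time algorithm, then $\varepsilon\log\log\log n$ bits are too many for every $\varepsilon>0$. In that case the constant $c$ in Theorem 1 must depend on the query.

## 5 Towards tractability

### 5.1 Richer languages

Theorem 1 uses only that atoms are Boolean combinations of linear inequalities in the histogram, with small coefficients. It therefore also covers the cardinality comparison of [2, 3], and with it every fixed query built from minimum sufficient reasons.

It covers the model comparisons suggested in [5] as well, for any fixed number $p$ of $W$-bounded perceptrons. Index the histogram by weight vectors in $\{-W,\dots,W\}^p$, and write each threshold as a difference of natural numbers. There are still $W^{O(1)}$ coordinates, so the same proof applies.

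### 5.2 Knowledge compilation

Another suggestion of [5] is to compile the model once, at high cost, so that later queries are fast. Our hard models depend only on $m$ and $W$, while the word $u$ enters through the constants.

Suppose that for some $W(n)=\omega(\log\log n)$, every $W(n)$-bounded perceptron had a polynomial-size representation supporting the query $\varphi$ of Theorem 3 in polynomial time. Hardwiring these representations into the proof of that theorem would give circuits of size $O(2^{\delta s})$ for 3-SAT with $s$ clauses, for every $\delta>0$. Under nonuniform ETH, compilation therefore cannot raise the order of the threshold.

## 6 Future work: *other forms of quantization*

**Shared weights.** One can limit the number of distinct weights without limiting their magnitude. Histograms remain short, but Theorem 1 depends on small coefficients, and the threshold may be different.

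**Shallow queries.** Our hard queries use several quantifier alternations, and our algorithm is impractical even for small $b$. It would be useful to determine the precision threshold for each number of alternations.

## Broader Impact

These are worst-case asymptotic results. They show that linearity and small weights alone give a very limited guarantee of efficient auditing. They do not imply that common audits of deployed scorecards are hard.

## Appendix

We use four published facts.

- **(F1)** Let $A$ be an integer matrix with $r$ columns whose subdeterminants have absolute value at most $\Delta$, and let $g$ be a rational vector. If $Az\le g$ has an integer solution, then every real solution is within $\ell_\infty$-distance $r\Delta$ of an integer solution. This is the proximity theorem of [7] with zero objective.
- **(F2)** $\mathrm{lcm}(1,\dots,p)\ge2^p$ for $p\ge7$ [15].
- **(F3)** One first-order formula over order, addition and multiplication defines "bit $i$ of $x$ is $1$" on every finite initial segment of $\mathbb N$ [11, Theorem 1.17].
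- **(F4)** A language of nonempty binary words is in LinH iff it is definable in monadic second-order logic over the positions $0,\dots,L-1$, with the addition relation and a predicate for the positions carrying $1$ [14, 17].

### The upper bound

We may assume that all weights are nonnegative. If $w_i<0$, exchange $0$ and $1$ in coordinate $i$ of all instances, replace $t$ by $t-w_i$, and replace $w_i$ by $-w_i$. This gives an isomorphic structure. We may then assume $0\le t\le nW+1$.

Write the query in prenex form as $Q_{q+1}\boldsymbol x_{q+1}\cdots Q_\ell\boldsymbol x_\ell\,\theta$, with $\ell\ge1$. For $q\le j\le\ell$, let $\varphi_j$ be the suffix whose free variables are $\boldsymbol x_1,\dots,\boldsymbol x_j$.

Let $T_j=\{0,\dots,W\}\times\{0,1,\bot\}^j$. The *histogram* $h\in\mathbb N^{T_j}$ of a perceptron with $j$ partial instances counts, at $(a,\sigma)$, the features of weight $a$ on which the instances take the values $\sigma$. Allowing dimension $0$, every vector in $\mathbb N^{T_j}$ is a histogram. We say that $h'\in\mathbb N^{T_j}$ *refines* $h\in\mathbb N^{T_{j-1}}$ if

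$$h(a,\sigma)=h'(a,\sigma0)+h'(a,\sigma1)+h'(a,\sigma\bot)\quad\text{for all }a,\sigma.$$

**Lemma 1.** *The truth of $\varphi_j$ depends only on $(t,h)$. Let $S_j$ be the set of pairs for which it is true.*

1. *$S_\ell$ is defined by a fixed Boolean combination of homogeneous linear inequalities with integer coefficients in $[-W,W]$.*
2. *If $Q_j=\exists$ (resp. $\forall$), then $(t,h)\in S_{j-1}$ iff $(t,h')\in S_j$ for some (resp. every) refinement $h'$ of $h$.*

*Proof.* Inputs with the same threshold and histogram differ by a permutation of features, which is an isomorphism.

The atom $\boldsymbol x_i\subseteq\boldsymbol x_{i'}$ says that the sum of the $h(a,\sigma)$ with $\sigma_i\notin\{\bot,\sigma_{i'}\}$ is at most $0$. Equality is mutual subsumption. The atom $\mathrm{Positive}(\boldsymbol x_i)$ says

$$\sum_{a,\sigma:\ \sigma_i=\bot}h(a,\sigma)\le0\qquad\text{and}\qquad t-\sum_{a,\sigma:\ \sigma_i=1}a\,h(a,\sigma)\le0.$$

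Finally, choosing one more partial instance splits each class of features into three arbitrary parts, so it produces exactly the refinements. □

A *$(K,P)$-test* is an inequality $a\cdot x\le c$ with integer coefficients $|a_i|\le K$ and integer $|c|\le P$. For $x,x'\in\mathbb N^s$, write $x\sim_{K,P}x'$ if they pass the same $(K,P)$-tests and are coordinatewise congruent modulo $P$. A subset of $\mathbb N^s$ is *$(K,P)$-regular* if it is a union of equivalence classes. Such sets are closed under Boolean operations.

**Lemma 2.** *Let $0\le s\le D$, $1\le r\le D$ and $K,P\ge1$. Put $K'=5(DK)^{2D+2}$ and $P'=P\cdot K'!$.*

1. *If $x\sim_{K',P'}x'$ in $\mathbb N^s$, then for every $y\in\mathbb N^r$ there is $y'\in\mathbb N^r$ with $(x,y)\sim_{K,P}(x',y')$. Hence the projection to $\mathbb N^s$ of a $(K,P)$-regular subset of $\mathbb N^{s+r}$ is $(K',P')$-regular.*
2. *Every $y\in\mathbb N^r$ is $\sim_{K,P}$-equivalent to a vector with entries at most $P'$.*

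*Proof.* All bounds on entries refer to absolute values. Collect the $(K,P)$-tests that $(x,y)$ passes and the integer negations of those it fails. This gives a system

$$Ay\le Bx+c,\tag{6}$$

where $A$ and $B$ have entries at most $K$, and $c$ has entries at most $P+1\le2P$. The system includes $y\ge0$. Every subdeterminant of $A$ is at most $\Delta=(DK)^D$.

For fixed $x$, system (6) defines a nonempty polyhedron in the nonnegative orthant. It therefore has a vertex $v=A_0^{-1}(B_0x+c_0)$, where the subscript selects $r$ rows. Let $d=|\det A_0|$. Then $1\le d\le\Delta$, and $dA_0^{-1}$ is an integer matrix with entries at most $\Delta$.

The system $Az\le(Bx+c-Ay)/P$ has the integer solution $0$ and the real solution $(v-y)/P$. By (F1), it has an integer solution $z$ within $D\Delta$ of the latter. Thus $y^*=y+Pz$ satisfies (6), and $\|y^*-v\|_\infty\le D\Delta P$. Write

$$dy^*=Gx+e,\qquad G=dA_0^{-1}B_0,\qquad e=dA_0^{-1}c_0+d(y^*-v).$$

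The matrix $G$ is integral, with entries at most $D\Delta K$. Hence $e=dy^*-Gx$ is integral, and its entries are at most $2D\Delta P+D\Delta^2P\le3D\Delta^2P$.

For part 1, define

$$y'=(Gx'+e)/d=y^*+G(x'-x)/d.$$

Since $dP$ divides $P'$, the vector $y'$ is integral and $(x',y')\equiv(x,y)\pmod P$. The pair $(x',y')$ satisfies (6) exactly when

$$(AG-dB)x'\le dc-Ae.$$

The coefficients on the left are at most $2D^2K^2\Delta\le K'$. The entries on the right are at most $5D^2K\Delta^2P\le P'$. So each row is a $(K',P')$-test. The vector $x$ passes these tests because $(x,y^*)$ satisfies (6), and therefore $x'$ passes them too. It follows that $y'\ge0$ and $(x',y')\sim_{K,P}(x,y)$.

For part 2, take $s=0$. Then $y^*=e/d$ is equivalent to $y$, and its entries are at most $3D\Delta^2P\le P'$. □

**Proof of Theorem 1.** Let $D=1+(W+1)3^\ell$. Start from $(K_0,P_0)=(D,1)$, and obtain $(K_{i+1},P_{i+1})$ from $(K_i,P_i)$ as in Lemma 2. Since $K_i\ge D\ge5$, we have $K_{i+1}\le K_i^{5D}$. For $i\le\ell+1$, this gives

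$$K_i\le D^{(5D)^i}=2^{W^{O(1)}},\qquad P_i\le(K_i!)^i\le2^{2^{W^{O(1)}}}.$$

We claim that $S_{\ell-i}$ is $(K_i,P_i)$-regular for $0\le i\le\ell-q$. Lemma 1 gives the case $i=0$. Suppose that the claim holds for $i<\ell-q$, and put $j=\ell-i$. Refinement equations are conjunctions of tests, so

$$\{(t,h,h'):h'\text{ refines }h\text{ and }(t,h')\in S_j\}$$

is $(K_i,P_i)$-regular. If $Q_j=\exists$, its projection is $S_{j-1}$, and Lemma 2 applies. If $Q_j=\forall$, apply the same argument to the complements of $S_j$ and $S_{j-1}$. This proves the claim.

Now let $i=\ell-q$. The algorithm computes $(t,h)$ in time $\tilde O(I)+W^{O(1)}$. It enumerates vectors with entries at most $P_{i+1}$ until it finds $(t^*,h^*)\sim_{K_i,P_i}(t,h)$. Such a vector exists by Lemma 2, and it gives the same answer by the claim. The algorithm decides whether $(t^*,h^*)\in S_q$ by recursively enumerating refinements, as in Lemma 1.

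The search has at most $(P_{i+1}+1)^D$ candidates. The same bound holds for the branching of the recursion, whose depth is at most $\ell$. Each equivalence check involves at most $(2K_i+1)^D(2P_i+1)$ tests and $D$ congruences. The total time is thus $\tilde O(I)+E\log^2(n+2)$ for some $E=2^{2^{W^{O(1)}}}$. Since $E\log^2(n+2)\le E^2+\log^4(n+2)$, the theorem follows. □

### The lower bounds

**Lemma 3.** *For each $k\ge1$, one array formula defines $xy=z$ on $\{0,\dots,N\}$, where $N=2^m$, for all $m,W$ satisfying (5).*

*Proof.* Say that $\mu$ *multiplies below $R$* if, for all $x,y,z\le N$, the formula $\mu(x,y,z)$ holds exactly when $x<R$ and $xy=z$. The formula

$$(x=0\wedge z=0)\vee(x=1\wedge z=y)$$

multiplies below $2$.

Suppose that $\mu$ multiplies below $R\ge2$. The number $\beta=\min(R-1,N)$ is definable as the largest $x$ with $\mu(x,0,0)$. Let $\mu'(x,y,z)$ assert that there are arrays $A,B$ with

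$$A[0]=B[0]=0,\qquad A[W-1]=x,\qquad B[W-1]=z,$$

such that for every $i<W-1$ there is $d\le\beta$ with

$$A[i+1]=\beta A[i]+A[i]+d,\qquad B[i+1]=\beta B[i]+B[i]+dy.$$

Each product has first factor at most $\beta$, so it can be written using $\mu$. Intermediate values are quantified existentially in $\{0,\dots,N\}$.

If $\mu'(x,y,z)$ holds, induction on $i$ gives $A[i]<(\beta+1)^i$ and $B[i]=A[i]y$. Hence $x<(\beta+1)^{W-1}$ and $xy=z$. Conversely, under these two conditions take

$$A[i]=\big\lfloor x/(\beta+1)^{W-1-i}\big\rfloor,\qquad B[i]=A[i]y.$$

The recurrences hold, with $d$ running through the digits of $x$ in base $\beta+1$. No intermediate value exceeds $\max(x,z)\le N$.

For $x\le N$, the conditions $x<(\beta+1)^{W-1}$ and $x<R^{W-1}$ agree: either $\beta+1=R$, or $\beta=N$ and both are true. So $\mu'$ multiplies below $R^{W-1}$. After $k$ repetitions we have a formula $\mu_k$, independent of $m$ and $W$, that multiplies below $2^{(W-1)^k}>2m+1$.

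Call $p\ge1$ *good* if $\exists v\,\mu_k(p,p,v)$, that is, if $p<2^{(W-1)^k}$ and $p^2\le N$. Every $p\le2m+1$ is good, because $(2m+1)^2\le2^m$ for $m\ge9$. For good $p$, the residue $r=x\bmod p$ is defined by $r<p\wedge\exists v\,(pv+r=x)$. The product of two residues is at most $N$ and is also defined by $\mu_k$. We can therefore express

$$xy\equiv z\pmod p\quad\text{for every good }p.\tag{7}$$

Clearly $xy=z$ implies (7). Conversely, (7) makes $xy-z$ a multiple of $\mathrm{lcm}(1,\dots,2m+1)$, which is at least $2^{2m+1}$ by (F2). Since $|xy-z|\le2^{2m}$, we get $xy=z$. □

**Proof of Theorem 2.** By (F4), the nonempty words of $\mathcal L$ are defined by a monadic second-order sentence $\psi$ with addition. Let $L=|u|\le Wm\le N$, and supply $L$ and $m$ as number constants. Let an array $A$ represent the set of positions

$$\{p<L:\text{ bit }(p\bmod m)\text{ of }A[\lfloor p/m\rfloor]\text{ is }1\}.$$

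Every set of positions has such a representation, since $L\le Wm$ and all $m$-bit entries are available. Membership is defined by an array formula, by Lemma 3 and (F3).

In $\psi$, replace position quantifiers by number quantifiers restricted to values below $L$. Replace set quantifiers by array quantifiers, and replace the letter predicate by membership in a constant array encoding $u$. The resulting array formula holds iff $u\in\mathcal L$.

Section 3 translates it into a query depending only on $\psi$ and $k$. Its constants are the all-ones instance, the sets $U,C,F$, the numbers $W,m,L$, and the two sets encoding $u$. The dimension is at most $2W^2N\le2^{3m}$, so the model and constants can be written down in time $2^{O(m)}$. □

**Proof of Theorem 3.** Encode 3-CNF formulas with their variables numbered consecutively in binary. A formula with $s\ge2$ clauses has length at most $\kappa s\log s$, for an absolute constant $\kappa\ge2$. Satisfiability is in LinH: guess an assignment, universally choose a clause, and look up its three variables using a binary counter. Let $\varphi$ be the query that Theorem 2 gives for this language and $k=1$.

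Fix a rational $0<\gamma\le1$. Given a formula with $s$ clauses, put

$$m=\lceil\gamma s\rceil,\qquad W_0=\lceil(\kappa/\gamma)\log s\rceil.$$

The encoding has length at most $W_0m$. Conditions (5) hold for large $s$, the last one because $2^{W_0-1}\ge s^2/2$. The dimension $n$ of $\mathcal M_{m,W_0}$ satisfies $2^m\le n\le2^{3m}$, so $\log\log n=\log s+O_\gamma(1)$.

In part 1, it follows that $W_0\le W(n)$ for large $s$. A polynomial-time evaluation algorithm would then decide satisfiability in time $2^{O(\gamma s)}$. In part 2, the additional factor is $2^{2^{o(W_0)}}=2^{s^{o(1)}}$, so the same bound holds for large $s$. In both cases the constant in the exponent is independent of $\gamma$. Choosing $\gamma$ small enough contradicts ETH.

For the last statement, pad a $\Sigma_j^p$-complete language so that it lies in LinH, and let $\varphi_j$ be its query for $k=1$. Given a word of length $L$, take

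$$W=L,\qquad m=\big(2+\lceil1/\varepsilon\rceil\big)\lceil\log L\rceil.$$

Conditions (5) hold for large $L$, and the construction takes polynomial time. Since $n\ge2^m\ge L^{1/\varepsilon}$, the weights are at most $n^\varepsilon$. □

### The characterization

**Lemma 4.** *Fix a query. Encode $(t,h)$ as a list of binary numbers of a common length $\lambda\ge\log W$, with the entries of $h$ ordered by decreasing weight. The encodings of members of $S_q$, over all $W\ge2$, form a language in LinH.*

*Proof.* The input has length $\Theta(W\lambda)$, and its format can be checked in linear time. Following Lemma 1, the machine chooses $\ell-q$ successive histograms, existentially or universally. A choice that does not refine the previous histogram rejects at an existential step and accepts at a universal one. Each choice takes $O(W\lambda)$ bits, since refinement does not increase entries.

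Checking the refinements and the atoms takes $O(W)$ additions and comparisons of $O(\lambda)$-bit numbers, in a constant number of sequential passes. A weighted sum is computed with two accumulators, using

$$\sum_{a=1}^W a\,g_a=\sum_{a=1}^W(g_a+\dots+g_W).$$

The running time is therefore linear. □

**Proof of Theorem 4.** Assume (a), and let $\mathcal L\in\mathrm{LinH}$. Take the query of Theorem 2 with $k\ge2/\varepsilon$. Given $n$ and a nonempty word of length at most $W(n)\log n$, use the weight bound $W(n)$ and $m=3\lceil\log n\rceil$. Conditions (5) hold for large $n$, because $W(n)\le n$ and $(W(n)-1)^k=\Omega((\log\log n)^2)$.

The resulting perceptron has dimension $n'$ with $n\le n'\le n^{O(1)}$. It is $W(n')$-bounded by monotonicity, so (a) decides membership in time $n^{O(1)}$. The empty word and the finitely many small inputs are handled by a table.

Assume (b), and fix a query. For a $W(n)$-bounded perceptron of large dimension $n$, we can take $\lambda=O(\log n)$ in Lemma 4. For some integer constant $\kappa$, the encoding has length at most

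$$\kappa W(n)\log n\le W(n^\kappa)\log(n^\kappa).$$

Applying (b) with parameter $n^\kappa$ gives (a).

Finally, let $W(n)=\lceil(\log\log n)^\varepsilon\rceil$. For large $L$, the choice $n=2^{\lceil2L/\log^\varepsilon L\rceil}$ satisfies $W(n)\log n\ge L$. Thus (b) gives running time $2^{O(L/\log^\varepsilon L)}$. Conversely, $2\le L\le W(n)\log n$ implies $L/\log^\varepsilon L=O(\log n)$, so that running time gives (b). □
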